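\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\lc}{\preccurlyeq}

\begin{document}

\title{Validity of the $\frac1n$ correction to $\mathbf{X}\tr\mathbf{X}$ with
five or more degrees of freedom, without Cram\'er's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a smooth function of sample means whose limiting distribution is
$\chi^2$ with at least five degrees of freedom, such as
$\mathbf{X}\tr\mathbf{X}$ when $\mathbf{X}$ has an idempotent limiting
variance-covariance matrix. The sampled distribution has moments of all orders
and is otherwise arbitrary. We prove that the formal $\frac1n$ correction to
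the distribution function of $T$ leaves an error of $o(\frac1n)$, unless two
coincidences occur together: the quadratic Taylor form of $T$ is a multiple of
an integral form on the differences of the possible observations, and it
divides the cubic Taylor form. In that case we find the local averages of the
missing $\frac1n$ term, and a necessary and sufficient condition for the
correction to be valid. With five or more degrees of freedom and finite
moments, the correction is thus always valid for Hotelling's $T^2$, for the
multinomial likelihood ratio and for the test of independence.
\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be a random independent sample from a distribution on
$\R^d$ with finite moments of all orders. The distribution may well be
discrete. Working in the affine hull of its support, we take its mean to be
zero and its variance-covariance matrix to be the identity. Suppose that
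$\mathbf{X}=\sqrt n\,g(\bar Y)$, with $g$ smooth and $g(0)=0$, has an
\emph{idempotent} limiting variance-covariance matrix of trace $k$. Then
$T=\mathbf{X}\tr\mathbf{X}$ has the form
\begin{equation}\label{T}
T=nH(\bar Y),\quad H(y)=Q(y)+C(y)+D(y)+O(|y|^5),\quad Q(y)=|\PP y|^2,
\end{equation}
where $\PP$ is an orthogonal projection of rank $k$, $C$ is a cubic form and
$D$ is a quartic form. We allow any measurable $H$ with this expansion at the
origin, so likelihood ratios are included. \emph{Throughout, $k\ge5$.}

Let $F$ and $f$ be the CDF and PDF of $\chi^2_k$, and let $G$ be standard
Normal in $\R^d$. The Edgeworth density of $\sqrt n\,\bar Y$ is the density of
$G$ times $1+\pi_1/\sqrt n+\pi_2/n$, where the polynomial $\pi_1$ is odd and
$\pi_2$ is even. For a polynomial $\pi$, put
$\langle\pi\rangle(u)=f(u)\,\E[\pi(G)\mid Q(G)=u]$. The formal $\frac1n$
correction to $F$ is $\mathcal{E}/n$, where
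\begin{equation}\label{E}
\mathcal{E}(u)=\int_0^u\langle\pi_2\rangle-\langle D+C\pi_1\rangle(u)
+\tfrac12\langle C^2\rangle'(u)
\end{equation}
for $u>0$, and $\mathcal{E}(u)=0$ otherwise. This function is uniformly
continuous. For $T=\mathbf{X}\tr\mathbf{X}$ it is $f(u)$ times a cubic
polynomial, which is the shape of the four-constant correction of Zhang and
Vrbik \cite{ZV}. (Their closed forms for the constants presuppose that the
leading cumulants vanish in the singular directions; (\ref{E}) does not.)

The derivation in \cite{ZV} is formal. The classical justification of such
expansions \cite{CG} requires Cram\'er's condition, which excludes counts,
their main application. We therefore ask when
\begin{equation}\label{R}
R_n(u)=n\,[\Pr(T\le u)-F(u)]-\mathcal{E}(u)
\end{equation}
tends to zero uniformly in $u$. If it does, we call the correction
\emph{valid}.

Let $\mathcal{G}$ be the closed group generated by the differences of support
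points of $Y_1$. A number $\alpha\ne0$ is a \emph{resonance} if there is an
integer $q\ge1$ such that $q\alpha\,y\cdot\PP y'\in\Z$ for all
$y,y'\in\mathcal{G}$. Denote the set of resonances by $\mathcal{R}$, and call
$T$ \emph{exceptional} if
\begin{equation}\label{exc}
\mathcal{R}\ne\emptyset\qquad\text{and}\qquad C(y)=(b\cdot y)\,Q(y)\quad
\text{for some }b\in\R^d,
\end{equation}
the value $b=0$ being allowed. We show that $R_n$ is always bounded, that the
correction is valid for every non-exceptional $T$, and that for an exceptional
$T$ validity is decided by an explicit arithmetic condition. The full theorem,
examples and a comparison with earlier work are in the Conclusion.

The difficulty is that $C$ moves $T$ by about $n^{-1/2}$, far more than the
accuracy we want. We deal with this by freezing most of the sample, so that $T$
is nearly quadratic in the rest, and by confining the rest to a thin slab along
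the surface $T=u$.

\section{Reduction to a Fourier integral}

Put $N=\sqrt n$, $Z=\sum Y_i$, $S=Z/N$, $e(x)=\exp(2\pi ix)$ and
$\varphi(\xi)=\E\,e(\xi\cdot Y_1)$. The group
\[
\Gamma=\{\xi:|\varphi(\xi)|=1\}=\{\xi:\xi\cdot\mathcal{G}\subset\Z\}
\]
is discrete. By $U_L$ we mean a sum of $\lfloor L^2\rfloor$ of the $Y_i$. The
constant $\delta>0$ is sufficiently small in terms of $k$. The function $\chi$
is smooth and even, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

We write $x\ll y$ for $x=O(y)$. Implied constants never depend on $n$ or $u$. A
quantity is \emph{negligible} if it is $O(N^{-j})$ for every $j$. We fix an
arbitrarily small $\varepsilon>0$, and write $x\lc y$ for
$x\ll N^{O(\varepsilon)}y$. For $L\ge1$ the event $|U_L|>N^\varepsilon L$ has
negligible probability, and such events are discarded without comment. We also
use Esseen's concentration bound: a sum of at least $n/2$ of the $Y_i$ falls in
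a given ball of radius $\rho\ge1$ with probability $\ll(\rho/N)^d$. The same
holds for its projection by $\PP$, with exponent $k$.

\subsection{Local averages}

By (\ref{T}), $nT=\Phi(Z)+o(1)$, where
\begin{equation}\label{Phi}
\Phi(Z)=Q(Z)+N\,C(S)+D(S).
\end{equation}
Until the end of Section \ref{high} we use $\Phi/n$ in place of $T$ in
(\ref{R}). We also let $C$ be any \emph{odd} polynomial of degree at most $3$,
and $D$ any polynomial of degree at most $4$. All estimates there are uniform
when the coefficients stay bounded.

A \emph{kernel} is a Schwartz function $\kappa$ whose transform
$\hat\kappa(\alpha)=\int\kappa(x)e(-\alpha x)\,dx$ has compact support. Put
\[
\kappa*R_n(u)=\int\kappa(x)\,R_n(u+x/n)\,dx .
\]
For bounded $x\ge0$, monotonicity of a CDF gives
$R_n(u+x/n)\ge R_n(u)-x\sup f-o(1)$. Take a kernel $\kappa$ which is a
probability density, and let $\kappa_M(x)=M\kappa(Mx)$. Place three quarters of
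the mass of $\kappa_M$ just to the right of a point where $R_n$ is near
$\sup|R_n|$, or just to the left of one where it is near $-\sup|R_n|$. This
gives Esseen's inequality
\begin{equation}\label{smooth}
\sup|R_n|\le2\sup|\kappa_M*R_n|+O(1/M)+o(1)
\end{equation}
for each fixed $M$. So it suffices to study $\kappa*R_n$ for a fixed kernel.

Once $R_n$ is known to be bounded, $\Phi$ falls in any unit interval with
probability $O(\frac1n)$. Changing $\Phi$ by $o(1)$ then leaves $R_n$ bounded,
and changes $\kappa*R_n$ by $o(1)$. Our conclusions thus carry over from
$\Phi/n$ to $T$.

\subsection{Low frequencies}

Suppose that $|\partial^\nu\omega(x)|\ll((1+|x|)^3N^{1-\delta})^{|\nu|}$ for
every multi-index $\nu$. There is a constant $c_0>0$ such that, for
$|\zeta|\le c_0$,
\begin{equation}\label{edge}
\E\,\omega(S)e(\zeta\cdot Z)=\E\,\omega(G)e(N\zeta\cdot G)
\Big(1+\frac{\pi_1(G)}N+\frac{\pi_2(G)}n\Big)+O(N^{-5/2}).
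\end{equation}
To see this, cut $\omega$ off smoothly at $|x|\asymp N^\varepsilon$. The left
side becomes $\int\hat\omega(\xi)\varphi(\zeta+\xi/N)^n\,d\xi$. Here
$|\hat\omega|\lc1$, and the range $|\xi|>N^{1-\delta/2}$ is negligible. On the
rest, $\varphi(\eta/N)^n$ with $\eta=N\zeta+\xi$ differs from its Edgeworth
expansion by $O(N^{-3}\exp(-c|\eta|^2))$; see \cite[Section 9]{BR}. The same
formula shows that the left side of (\ref{edge}) is negligible when $|\varphi|$
is bounded away from $1$ on a ball of fixed radius about $\zeta$.

Take $\zeta=0$ and $\omega=\exp(it(Q+C/N+D/n))$ with $|t|\ll N^{1-\delta}$, and
expand $\exp(it(C/N+D/n))$ to order $\lceil3/\delta\rceil$. For every
polynomial $\pi$ we have $\E\,\pi(G)e^{itQ(G)}\ll(1+|t|)^{-k/2}$. A term
carrying $N^{-j}$ is therefore $\ll N^{-j}(1+|t|)^{j-5/2}$, which is
$O(N^{-5/2})$ when $j\ge3$. The terms with $j=1$ vanish by parity, and those
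with $j=2$ form the Fourier--Stieltjes transform of $\mathcal{E}/n$. Hence
\begin{equation}\label{low}
\E\,e^{it\Phi/n}=\int e^{itu}\,d\Big(F+\frac{\mathcal{E}}n\Big)+O(N^{-5/2}),
\qquad|t|\ll N^{1-\delta}.
\end{equation}
The error is also $O(|t|)$. Beyond $|t|=N^{1-\delta}$, the integral of the main
term against $dt/|t|$ is $o(\frac1n)$. Write
\[
I[m]=\int m(\alpha)\,\E\,e(\alpha(\Phi-nu))\,d\alpha .
\]
Fourier inversion now yields
\begin{equation}\label{red}
\kappa*R_n(u)=nI[m]+o(1),\qquad
m(\alpha)=\frac{\hat\kappa(\alpha)\,(1-\chi(N^{1+\delta}\alpha))}{-2\pi i\alpha}.
\end{equation}
Negative frequencies behave like positive ones, so from now on we treat
$\alpha>0$.

Set $w=N^{-1.02}$. Majorizing the indicator of an interval by a rescaled kernel
and using (\ref{low}), we also obtain
\begin{equation}\label{conc}
nw\,\Pr(|\Phi-nu|\le1/w)\ll f(u)+o(1).
\end{equation}

\section{Characteristic function of a quadratic form}

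\subsection{Converting it to a count of lattice points}\label{weyl}

This step adapts the symmetrization and discretization of \cite{BG,GZ}; what we
add is a weight that selects a slab.

Choose $k$ support points of $\tilde Y=Y_1-Y_2$ whose projections form a basis
of the range of $\PP$. Let $z$ be a random $d\times k$ matrix whose columns
have the distribution of $\tilde Y$, conditioned to lie in small balls about
these points. Let $z'$ be an independent copy of $z$. For a symmetric matrix
$\BB$ close to $\PP$, the matrix $\A=2z'{}\tr\BB z$ and its inverse are bounded.

Let $v$ be a unit vector in the range of $\PP$. The linear form
$p\mapsto v\cdot z\A^{-1}p$ takes a value close to $\frac12$ at $z'{}\tr v$
(exactly $\frac12$ if $\BB=\PP$). So there are coordinates on $\R^k$, related
to the standard ones by a bounded map with bounded inverse, whose first axis is
along $z'{}\tr v$ and whose other axes lie in the kernel of this form. Consider
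the lattice
\[
\Delta(\alpha)=\{(p,p')=(\A x,\ y+\alpha\A x):x,y\in\Z^k\}.
\]
For $1\le\ell\le L$, let $\ell L^{k-1}\theta_{\ell,L}(\alpha)^2$ be the number
of its points for which, in the new coordinates,
\[
|p_1|\le\ell,\quad|p_1'|\le1/\ell,\qquad|p_i|\le L,\quad|p_i'|\le1/L\quad(i\ge2).
\]
Let $\Theta_{\ell,L}=\exp(\E\log\theta_{\ell,L})$ be the geometric mean over
$(z,z')$. We abbreviate $\theta_{L,L}$ to $\theta_L$ and $\Theta_{L,L}$ to
$\Theta_L$.

A translate of a centered box contains at most a constant times as many lattice
points as the box itself. So dilating the box by a bounded factor, or moving
$\alpha$ by $O(L^{-2})$, changes $\theta_{\ell,L}$ by a bounded factor. In
particular, the order of $\theta_L$ does not depend on $v$. Also
$L^{-k/2}\le\theta_L\ll1$ and $\theta_L(0)\gg1$.

For $U=U_L$ with $L\ge2$ we claim that, uniformly in $\xi$ and $s$,
\begin{align}
|\E\,e(\alpha U\cdot\BB U+\xi\cdot U)|&\ll\Theta_L(\alpha),\label{W1}\\
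\big|\E\,\exp(-\pi(v\cdot U/\ell-s)^2)\,e(\alpha U\cdot\BB U+\xi\cdot U)\big|
&\ll\frac\ell L\,\Theta_{\ell,L}(\alpha).\label{W2}
\end{align}
We prove (\ref{W2}). Omitting the Gaussian weights gives (\ref{W1}).

Split $U$ into a sum of $j=\lfloor L^2/3\rfloor$ terms and a sum of at least
$2j$ terms. Apply the Cauchy--Schwarz inequality in the second sum, which
duplicates the first, and use
\[
(s_1+s_2)^2+(s_1'+s_2)^2=\tfrac12(s_1-s_1')^2+2\big(s_2+\tfrac12(s_1+s_1')\big)^2 .
\]
Write the Gaussian in $s_2$ as a Fourier integral and take absolute values. The
square of the left side of (\ref{W2}) is then at most $J(\mu,\mu)$, where
$\hat\mu=|\varphi|^{2j}$ and
\[
J(\mu,\mu')=\iint\exp\Big(-\frac{\pi(v\cdot V)^2}{2\ell^2}
-\frac{2\pi(v\cdot V')^2}{\ell^2}\Big)e(2\alpha V'\cdot\BB V)\,d\mu(V)\,d\mu'(V').
\]
Note that $J$ is the integral of $\hat\mu'$ against a positive measure, and
likewise of $\hat\mu$. Next,
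\[
|\varphi(\xi)|^{2j}\le\exp\big(-cL^2\,\E\operatorname{dist}(z\tr\xi,\Z^k)^2\big)
\le\exp\E\log\hat\mu_z(\xi),
\]
where $\hat\mu_z(\xi)=\sum_{y\in\Z^k}\exp(-cL^2|z\tr\xi+y|^2)$. By Poisson
summation, $\mu_z$ is a positive measure with mass
$c'L^{-k}\exp(-c''|x|^2/L^2)$ at each point $zx$, $x\in\Z^k$. H\"older's
inequality, in the form
\begin{equation}\label{holder}
\int\exp(\E\log X)\,d\nu\le\exp\E\log\int X\,d\nu ,
\end{equation}
applied once on each side, gives
$J(\mu,\mu)\le\exp\E\log J(\mu_z,\mu_{z'})$. Finally, $J(\mu_z,\mu_{z'})$ is at
most a constant times
\[
L^{-k}\sum_{\Delta(\alpha)}\int\exp\Big(-c\Big[\frac{|p|^2}{L^2}
+\frac{p_1^2}{\ell^2}+\tau^2+L^2\Big(p_1'+\frac\tau\ell\Big)^2
+L^2\sum_{i\ge2}p_i'^2\Big]\Big)d\tau .
\]
The factors containing $\tau$ integrate to
$O((\ell/L)\exp(-c'\ell^2p_1'^2))$. Covering the space by translates of the box,
we get $J(\mu_z,\mu_{z'})\ll(\ell/L)^2\theta_{\ell,L}^2$, as required.

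\subsection{Spacing of large values}

The multiplicative inequality of Bentkus and G\"otze \cite{BG} takes here the
form
\begin{equation}\label{mult}
\Theta_L(\alpha)\,\Theta_L(\alpha')\ll\Big(\tau+\frac1{\tau L^2}\Big)^{k/2},
\qquad\tau=|\alpha-\alpha'|.
\end{equation}
It is enough to prove it for $\theta_L$. Let $\mathcal{B}$ and $\mathcal{B}'$
be the sets of pairs $(x,y)$ counted at $\alpha$ and at $\alpha'$. The set
$\mathcal{B}+\mathcal{B}'$ has $\ll L^k(1+\tau L)^k$ elements. On
$(\mathcal{B}-\mathcal{B})\cap(\mathcal{B}'-\mathcal{B}')$ we have
$|x|\ll1/(\tau L)$, so this set has $\ll(1+1/(\tau L))^k$ elements. The product
of these two numbers bounds $\#\mathcal{B}\cdot\#\mathcal{B}'$, and
(\ref{mult}) follows.

\subsection{Averaging over the frequency}

We need a version of an estimate of G\"otze and Margulis
\cite{BGHM}, \cite[Lemma 8.2]{GZ}, in which some directions stay at rest. Its
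proof follows Eskin, Margulis and Mozes \cite{EMM}.

Regard $\R^{2k}$ as $k$ planes $(p_i,p_i')$. On $k'$ of them let
$a_t(p,p')=(e^{-t}p,e^tp')$ and $n_\alpha(p,p')=(p,p'+\alpha p)$, and let both
maps fix the other planes. Let $\mathcal{N}(\Delta)$ be the number of points of
a lattice $\Delta$ in the cube $[-1,1]^{2k}$. If $\beta k'\ge2$, then for every
$\varepsilon>0$, uniformly in $\Delta$ and $t\ge0$,
\begin{equation}\label{GM}
\int_{-1}^1\mathcal{N}(a_tn_\alpha\Delta)^\beta\,d\alpha
\ll e^{(\beta k'-2+\varepsilon)t}\,\mathcal{N}(\Delta)^\beta .
\end{equation}

We first show that every nonzero $W$ in an exterior power of $\R^{2k}$ satisfies
\begin{equation}\label{one}
\int_{-2}^2|a_tn_\alpha W|^{-\beta}\,d\alpha\ll(1+t)\,e^{(\beta k'-2)t}\,|W|^{-\beta}.
\end{equation}
Replace $W$ by its largest component in a fixed decomposition into irreducible
$SL_2$-modules. That module consists of the polynomials of degree at most $j$,
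for some $j\le k'$. The map $n_\alpha$ translates them, and $a_t$ multiplies the
$i^{\text{th}}$ coefficient by $e^{(j-2i)t}$. So
\[
|a_tn_\alpha W|\gg e^{jt}\max_{|\alpha'-\alpha|\le e^{-2t}}|W(\alpha')|
\gg e^{jt}|W|\prod_\rho(|\alpha-\rho|+e^{-2t}),
\]
where $\rho$ runs over the roots with $|\rho|\le4$. By H\"older's inequality,
the integral in (\ref{one}) is
$\ll(1+t)\exp(t\max(\beta j-2,-\beta j))|W|^{-\beta}$, which suffices.

Let $1/h_i(\Delta)$ be the least covolume of a sublattice of rank $i$, with
$h_0=1$. Minkowski's second theorem gives $\mathcal{N}\asymp\max_ih_i$. Fix a
large $t_0$. Suppose that a sublattice realizing $h_i(\Delta)$ stays minimal
under all the maps $a_{t_0}n_\alpha$, $|\alpha|\le2$. Then (\ref{one}) bounds
the average of $h_i^\beta$. Otherwise two distinct primitive sublattices of
rank $i$ have covolume $O_{t_0}(1/h_i)$. The product of the covolumes of their
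intersection and their sum is at most the product of their own covolumes. Hence
$h_i^2\ll_{t_0}h_{i-j}h_{i+j}$ for some $j\ge1$. In either case,
\[
\int_{-2}^2h_i(a_{t_0}n_\alpha\Delta)^\beta d\alpha\le
c_1t_0e^{(\beta k'-2)t_0}h_i^\beta+c_2(t_0)\max_{j\ge1}(h_{i-j}h_{i+j})^{\beta/2},
\]
with $c_1$ independent of $t_0$, and with no second term for $i=0$ or $2k$.

Put $h^*=\sum_i\sigma^{i(2k-i)}h_i^\beta$ with $0<\sigma<1$. By concavity of the
exponent, $\sigma^{i(2k-i)}(h_{i-j}h_{i+j})^{\beta/2}\le\sigma h^*$. For small
$\sigma$, therefore,
\[
\int_{-2}^2h^*(a_{t_0}n_\alpha\Delta)\,d\alpha\le2c_1t_0e^{(\beta k'-2)t_0}h^*(\Delta).
\]
Iterate this $j$ times, with independent $\alpha_1,\dots,\alpha_j$ uniform on
$[-2,2]$. The composed map is $a_{jt_0}n_\alpha$ with
$\alpha=\alpha_1+e^{-2t_0}\alpha_2+\cdots$, and this $\alpha$ has density
$\frac14$ on $[-1,1]$. Choosing $t_0$ so that $2c_1t_0\le e^{\varepsilon t_0}$
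proves (\ref{GM}).

We draw two consequences, for $1\le\ell\le L\le N$ and fixed $M$:
\begin{align}
\int_0^M\Theta_\ell(\alpha)^{9/10}\,d\alpha&\lc\ell^{-2},\label{G1}\\
\int_{|\alpha-\alpha_0|\ll\ell^{-2}}\Theta_{\ell,L}(\alpha)\,d\alpha
&\lc L^{-2}\,\Theta_\ell(\alpha_0).\label{G2}
\end{align}
By (\ref{holder}), it suffices to prove them for $\theta$. For (\ref{G1}), take
$k'=k$, $\beta=\frac9{20}$ and $e^t=\ell$. For (\ref{G2}), start from
$\{(p/\ell,\ell p'):(p,p')\in\Delta(\alpha_0)\}$, use
$\ell^2(\alpha-\alpha_0)$ as the variable, and take $k'=k-1$, $\beta=\frac12$
and $e^t=L/\ell$. The bounded shear of the first plane does no harm. Note that
$\beta k'\ge2$ holds here precisely because $k\ge5$.

\section{High frequencies}\label{high}

A \emph{bump of width $\tau$ at $\alpha_0$} is a function supported in
$|\alpha-\alpha_0|\ll\tau$ whose $j^{\text{th}}$ derivative is $O(\tau^{-j})$,
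for each $j\ge0$. Integrating it against $e(\alpha x)$ gives
$\tau K(\tau x)e(\alpha_0x)$, where $K$ belongs to a bounded set of Schwartz
functions. Unless another matrix is named, $\Theta$ is formed with $\BB=\PP$.

Let $N\le L^2\le n/4$. Write $Z=Z'+U$ with $U=U_L$, and condition on $Z'$. Then
\begin{gather}
\Phi(Z)=\Phi(Z')+\nabla\Phi(Z')\cdot U+U\cdot\BB U+\Omega(U),\label{taylor}\\
|\nabla\Phi(Z')-2\PP Z'|\lc1,\qquad|\BB-\PP|\lc1/N,\notag
\end{gather}
where $\Omega$ is a polynomial in $U/L$ with coefficients $\lc L^3/N^2$. Two
observations will be used repeatedly.

(i) Consider a function of $U/L$ whose derivatives of each fixed order are
$\lc1$. After a smooth cutoff, Fourier inversion expresses it as a mixture of
characters $e(\xi\cdot U)$ of total mass $\lc1$. Since (\ref{W1}) and
(\ref{W2}) are uniform in $\xi$, such a factor can be dropped. This applies to
$e(\alpha\Omega(U))$ when $\alpha L^3\ll N^2$.

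(ii) Let $a=\sqrt{\max(nu,0)}$. Since $|\Phi-Q|\lc N$, the inequality
$|\Phi-nu|\lc L^2$ confines $Z'$ to the shell $\big||\PP Z'|-a\big|\lc L$. By
the concentration bound, the shell has probability
\begin{equation}\label{shell}
\lc\frac LN\,\min\Big(1,\frac{a+L}N\Big).
\end{equation}

\subsection{Cutting into slabs}

Our key estimate is the following. If $2\le\ell\le N/4$ and
$\alpha_0^2\ell^3\ll N$, then every bump $m_0$ of width $\ell^{-2}$ at
$\alpha_0$ satisfies
\begin{equation}\label{slab}
n\,|I[m_0]|\lc\Theta_\ell(\alpha_0).
\end{equation}

Take $L^2=N\ell$, so that $\alpha L^3\ll N^2$ on the support of $m_0$. Cut $m_0$
into bumps of width $L^{-2}$. The one at $\alpha$ contributes the expected value
of
\begin{equation}\label{piece}
L^{-2}K\big(L^{-2}(\Phi-nu)\big)\,e(\alpha(\Phi-nu)).
\end{equation}
Given $Z'$, this is negligible unless $Z'$ lies in the shell of (ii). Let $v$ be
the direction of $\PP Z'$ (any unit vector in the range of $\PP$ if
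$\PP Z'=0$), and put $s=v\cdot U/\ell$. By (\ref{taylor}), the argument of $K$
equals
\[
\text{const}+\frac{2|\PP Z'|}N\,s+(\text{a polynomial in }U/L
\text{ with coefficients }\lc1).
\]

Insert a smooth partition of unity in $s$, with pieces of unit length. Since
$|s|\lc L/\ell=N/L$ and $K$ decreases rapidly, the number of non-negligible
pieces is
\[
\lc\min(N/|\PP Z'|,\,N/L)\lc N/(a+L).
\]
Divide the piece centered at $s_0$ by $\exp(-\pi(s-s_0)^2)$, and apply (i) in
the variables $(s-s_0,U/L)$. Characters of $s$ are characters of $U$, so
(\ref{W2}) applies. The conditional expectation of (\ref{piece}) is thus
\[
\lc L^{-2}\cdot\frac N{a+L}\cdot\frac\ell L\,\Theta_{\ell,L}(\alpha),
\]
with $\Theta_{\ell,L}$ formed from this $v$ and the matrix $\BB$ of
(\ref{taylor}).

By (\ref{G2}), the sum of $L^{-2}\Theta_{\ell,L}(\alpha)$ over all the small
bumps is $\lc L^{-2}\Theta_\ell(\alpha_0)$. In this last expression $\BB$ can be
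replaced by $\PP$, because $\alpha_0\ell^2|\BB-\PP|\lc1$. Multiplying by the
probability (\ref{shell}) gives
$|I[m_0]|\lc\ell N^{-1}L^{-2}\Theta_\ell(\alpha_0)$, which is (\ref{slab}).

\subsection{Discarding most frequencies}

Return to the function $m$ of (\ref{red}), and suppose that it vanishes beyond
$M$. Cut $m(\alpha)\chi(N^\delta\alpha)$ into dyadic pieces $\alpha\asymp A$,
where $N^{-1-\delta}\ll A\ll N^{-\delta}$. With $\ell=\min(1/A,N/4)$, each piece
is $1/A$ times a sum of $O(A\ell^2)$ bumps of width $\ell^{-2}$. By
(\ref{slab}), and by (\ref{mult}) with $\alpha'=0$, its contribution to $nI[m]$
is
\[
\lc\ell^2\Big(A+\frac1{A\ell^2}\Big)^{5/2}\ll A^{1/2}+N^{-1/2+3\delta}.
\]
The sum over $A$ is $o(1)$.

For the remaining frequencies, fix $\ell=N^{1/3}$ and let
\[
\mathcal{M}=\{\alpha\in[N^{-\delta},M]:\Theta_\ell(\alpha)\ge N^{-20\delta}\}.
\]
By (\ref{mult}), $\mathcal{M}$ falls into $O(N^{16\delta})$ clusters of diameter
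$\ll N^{-2/3+16\delta}$, separated by gaps $\gg N^{-16\delta}$. Choose a
\emph{representative} $\alpha_j$ in each.

If there are resonances, they are the nonzero rational multiples of one number.
In a cluster which contains some, we choose one with the least denominator. A
fixed resonance $\alpha$ has $\Theta_L(\alpha)\gg1$ for all $L$, since $\alpha\A$
is then a rational matrix with a fixed denominator. So each resonance in $(0,M]$
is a representative for all large $n$.

Put
\[
m_j(\alpha)=m(\alpha)\,(1-\chi(N^\delta\alpha))\,
\chi\big(N^{2/3-20\delta}(\alpha-\alpha_j)\big),
\]
so that $\alpha_jm_j$ is a bump of width $N^{-2/3+20\delta}$. What is left of
$m$ vanishes on $\mathcal{M}$ and has size $O(N^\delta)$. By (\ref{slab}) and
(\ref{G1}), it contributes $\lc N^\delta(N^{-20\delta})^{1/10}=N^{-\delta}$.
Therefore
\begin{equation}\label{major}
nI[m]=\sum_jnI[m_j]+o(1).
\end{equation}

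\subsection{Shrinking the remaining intervals}\label{shrink}

Fix $j$, take $L=N^{0.65}$ in (\ref{taylor}), and cut $\alpha_jm_j$ into bumps
of width $w=N^{-1.02}$. We show that, given $Z'$, only $O(1)$ of them matter.

Let $\delta'=3000\delta$. Call $(z,z')$ \emph{good} if
$\theta_\ell(\alpha_j)\ge N^{-\delta'}$, with $\BB=\PP$. By Markov's inequality,
this has probability at least $0.99$ for large $n$.

For a good pair, let $\vartheta$ be any entry of $2\alpha_jz'{}\tr\PP z$, and let
$\|\cdot\|$ denote the distance to $\Z$. Among the vectors $x$ counted by
$\theta_\ell$, there are $\gg\ell N^{-2\delta'}$ on one line parallel to any
given axis of $\Z^k$. Taking differences, $\|i\vartheta\|\ll1/\ell$ for
$\gg\ell N^{-2\delta'}$ integers $0\le i\ll\ell$. Two of these differ by some
$q\ll N^{2\delta'}$, so $\|q\vartheta\|\ll1/\ell$. Two of them also differ by
$i'q$ with $\ell N^{-4\delta'}\ll i'\le c\ell$, where $c$ is so small that
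$i'\|q\vartheta\|<\frac12$. Then
$\|q\vartheta\|=\|i'q\vartheta\|/i'\ll N^{4\delta'}\ell^{-2}$.

It follows that there is a rational matrix $\A^*$, with common denominator
$\ll N^{2k^2\delta'}$, such that
\[
|\alpha\A-\A^*|\ll N^{-2/3+4\delta'}\quad\text{on the support of }m_j .
\]
Here, and for the rest of this subsection, $\A$ and $\theta_L$ are formed with
the matrix $\BB$ of (\ref{taylor}). If $|x|\ll L$ and $|y+\alpha\A x|\ll1/L$,
then $|y+\A^*x|$ is less than the reciprocal of that denominator, so $y=-\A^*x$.
The singular values of $\alpha\A-\A^*$ are below $1/L$. Counting the $x$ with
$|(\alpha\A-\A^*)x|\ll1/L$ by volume, we get
\[
\theta_L(\alpha)\ll\big(L^{2k}|\det(\alpha\A-\A^*)|\big)^{-1/2}
\ll\prod_{i=1}^k(L^2|\alpha-\rho_i|)^{-1/2},
\]
where $\rho_1,\dots,\rho_k$ are the complex roots of the determinant. The
integral of this bound over the $\alpha$ farther than $w$ from all the roots is
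$\ll w(L^2w)^{-5/2}=N^{-1.72}$.

Call $\alpha$ \emph{critical} if, with probability above $0.01$, the pair
$(z,z')$ is good and has a root within $w$ of $\alpha$. At most $100k$ critical
points can be pairwise more than $2w$ apart. So only $O(1)$ of our bumps have a
critical point in their support; call these bumps \emph{marked}.

For a non-critical $\alpha$, let $\mathcal{O}_\alpha$ be the event that $(z,z')$
is good and has no root within $w$ of $\alpha$. Its probability is at least
$0.98$. Since $\theta_L\ll1$, Jensen's inequality gives
$\Theta_L(\alpha)\ll(\E\,\theta_L(\alpha)\mathbf{1}_{\mathcal{O}_\alpha})^{0.98}$.
The integral of $\Theta_L$ over the non-critical part of the support of $m_j$ is
therefore $\ll N^{-1.72\times0.98}\le N^{-1.685}$.

As $1/w\le L^2$, the unmarked bumps are negligible unless $Z'$ lies in the shell
of (ii). On the shell we apply (i) and (\ref{W1}). Their total contribution to
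$\alpha_jnI[m_j]$ is
\begin{equation}\label{unmarked}
\lc N^2\cdot\frac LN\cdot N^{-1.685}=N^{-0.035}.
\end{equation}

When $\alpha_j$ is a fixed resonance, we can call every pair good and take
$\A^*=2\alpha_jz'{}\tr\PP z$. The roots are the eigenvalues of $\A^{-1}\A^*$, so
every critical $\alpha$ then satisfies
\begin{equation}\label{where}
|\alpha-\alpha_j|\le w+O(|\BB-\PP|).
\end{equation}

\subsection{Only resonances contribute}\label{only}

To handle the marked bumps we freeze more of the sample. Take $r=N^{0.01}$ and
write $Z=Z''+U$, where now $U=U_r$ is a part of $U_L$. We have
$w|\Phi(Z)-\Phi(Z'')|\lc wNr=N^{-0.01}$. For a marked bump at $\alpha_*$,
\[
\alpha_*\Phi(Z)=\alpha_*\Phi(Z'')+\alpha_*\nabla\Phi(Z'')\cdot U
+\alpha_jQ(U)+O(N^{-1/2}).
\]
By (\ref{conc}), the weight $\mathcal{W}=nw/(1+w^2(\Phi(Z'')-nu)^2)$ satisfies
$\E\,\mathcal{W}\ll f(u)+o(1)$. Taking the expectation over $U$ first, and
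recalling (\ref{unmarked}), we find
\begin{equation}\label{marked}
\alpha_jn|I[m_j]|\ll\E\Big[\mathcal{W}\sum_{\alpha_*}
\big|\E_U\,e\big(\alpha_jQ(U)+\alpha_*\nabla\Phi(Z'')\cdot U\big)\big|\Big]
+N^{-0.009}.
\end{equation}
Let $\gamma_r(\alpha)=\sup_\xi|\E\,e(\alpha Q(U_r)+\xi\cdot U_r)|$, so that
$\gamma_r\ll\Theta_r$. The first term in (\ref{marked}) is
$\ll(f(u)+o(1))\gamma_r(\alpha_j)$. The second, divided by $\alpha_j$ and summed
over $j$, is $o(1)$.

The representatives are more than $1/r$ away from each other and from $0$. So
(\ref{mult}) gives
\begin{equation}\label{sep}
\Theta_r(\alpha_i)\Theta_r(\alpha_j)\ll|\alpha_i-\alpha_j|^{5/2}\quad(i\ne j),
\qquad\Theta_r(\alpha_j)\ll\alpha_j^{5/2}.
\end{equation}
Those with $\Theta_r(\alpha_j)\asymp\lambda$ are $\gg\lambda^{4/5}$ away from
each other and from $0$, and the sum of their reciprocals is
$\ll\lambda^{-4/5}(1+|\log\lambda|)$. Summing over dyadic $\lambda$,
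\begin{equation}\label{sum}
\sum_j\frac{\gamma_r(\alpha_j)^{9/10}}{\alpha_j}\ll1 .
\end{equation}
Together with (\ref{red}) and (\ref{major}), this proves that
\begin{equation}\label{bounded}
|\kappa*R_n(u)|\ll f(u)+o(1).
\end{equation}
By (\ref{smooth}), \emph{$R_n$ is bounded.}

Now suppose that, along some sequence $n\to\infty$, representatives with
$\gamma_r\ge\eta>0$ converge to a point $\alpha$. By (\ref{sep}), $\alpha>0$. We
show that $\alpha$ is a resonance.

Let $V_i$ and $V'_{i'}$ be independent sums of $i$ and $i'$ copies of
$\tilde Y$. The quantity
\[
\E\,e(2\alpha V_i\cdot\PP V'_{i'})=\E\,|\varphi(2\alpha\PP V_i)|^{2i'}
\]
is continuous in $\alpha$, and nonincreasing in $i'$ and (by symmetry) in $i$.
For $i=i'=\lfloor r^2/3\rfloor$ it bounds $\gamma_r(\alpha)^2$, by the first
step of Section \ref{weyl}. At our limit point it is therefore at least $\eta^2$
for all $i$ and $i'$. Letting $i'\to\infty$ gives
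$\Pr(2\alpha\PP V_i\in\Gamma)\ge\eta^2$ for all $i$.

So the symmetric random walk $2\alpha\PP V_i$ on $\R^d/\Gamma$ has return
probabilities bounded below. Its steps must be purely atomic, or these
probabilities would decay geometrically. Apply Fourier inversion on the
countable group generated by the atoms. For even $i\to\infty$, the return
probability tends to the Haar measure of a set of at most two characters. The
group is thus finite. Hence $2q\alpha\PP\tilde Y\in\Gamma$ almost surely for
some integer $q\ge1$, that is, $\alpha\in\mathcal{R}$.

Consequently, for every $\eta>0$ there is a \emph{finite} set
$\mathcal{R}_\eta\subset\mathcal{R}$ such that, for large $n$, all
representatives outside it have $\gamma_r<\eta$. If not, a sequence of
representatives with $\gamma_r\ge\eta$ would converge to a resonance $\alpha$
without being equal to it. But $\alpha$ is itself a representative with
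$\Theta_r(\alpha)\gg1$, and this contradicts (\ref{sep}). By (\ref{sum}),
\begin{equation}\label{finite}
nI[m]=\sum_{\alpha_j\in\mathcal{R}_\eta}nI[m_j]+O(\eta^{1/10})+o(1),
\end{equation}
and $\mathcal{R}_\eta$ may be replaced by any larger finite subset of
$\mathcal{R}$. In particular, \emph{the correction is valid when
$\mathcal{R}=\emptyset$.}

\section{Corrections due to resonances}

Assume now that $\mathcal{R}\ne\emptyset$, and let $C$ and $D$ again be the
forms of (\ref{T}). By (\ref{bounded}), we may restrict $u$ to a compact
interval $\mathcal{J}\subset(0,\infty)$.

There is $h>0$ such that $y\cdot\PP y'\in h\Z$ on $\mathcal{G}$. So
$\Lambda=\PP\mathcal{G}$ is a lattice in the range of $\PP$, its dual
$\Lambda^*$ is the intersection of $\Gamma$ with that range, and $\mathcal{R}$
consists of the nonzero rational multiples of $1/h$.

Let $\alpha h$ have reduced denominator $q$. Then $e(\alpha Q(x))$ is periodic
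on $\Lambda$ modulo $q\Lambda$, with Fourier coefficients
\[
\mathfrak{g}(\alpha,\xi)=q^{-k}\sum_{x\in\Lambda/q\Lambda}e(\alpha Q(x)+\xi\cdot x),
\qquad\xi\in q^{-1}\Lambda^* .
\]
Squaring gives the usual bound $|\mathfrak{g}|\ll q^{-k/2}$. Extend
$\mathfrak{g}(\alpha,\cdot)$ to $q^{-1}\Lambda^*+\Gamma$ by $\Gamma$-periodicity.
The set $\Xi_\alpha$ where it is nonzero is a finite union of cosets of
$\Gamma$. Fix a support point $y_0$ of $Y_1$. Since $Z-ny_0\in\mathcal{G}$,
\begin{equation}\label{gauss}
e(\alpha Q(Z))=\sum_{\xi\in\Xi_\alpha/\Gamma}\mathfrak{g}(\alpha,\xi)\,
e\big(n\xi\cdot y_0-\alpha n^2Q(y_0)\big)\,e\big((2\alpha n\PP y_0-\xi)\cdot Z\big),
\end{equation}
whichever points $\xi$ are chosen from the cosets.

\subsection{When $Q$ does not divide $C$}

Let $\alpha_j$ be a fixed resonance, and put $S''=Z''/N$. The inner expectation
in (\ref{marked}) has the same modulus as
$\E_U\,e(\alpha_jQ(Z)+\zeta\cdot U)$, where
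$\zeta=\alpha_*\nabla\Phi(Z'')-2\alpha_j\PP Z''$. By (\ref{where}),
\[
|\zeta-\alpha_j\nabla C(S'')-\beta\,\PP S''|\lc1/N,\qquad
\beta=2N(\alpha_*-\alpha_j),\qquad|\beta|\lc1 .
\]

By (\ref{gauss}), that expectation is negligible unless $1-|\varphi|^2\lc r^{-2}$
at one of $O(1)$ non-random translates of $\zeta$. The function
$(1-|\varphi|^2)^{1/2}$ is subadditive, and is $\gg|\xi|$ for small $\xi$. Two
points where it is $\lc1/r$ are therefore at distance $\lc1/r$ or $\gg1$. As
$|\zeta|\lc1$, this confines $\zeta$ to $\lc1$ non-random balls of radius
$\lc1/r$. If $\zeta_0$ is the center of the relevant ball, then
\[
|W(S'')|\lc1/r,\qquad\text{where}\quad
W(x)=(\alpha_j\nabla C(x)-\zeta_0)\wedge\PP x .
\]

The polynomial $W$ cannot vanish identically on the cylinder $Q=u$. If it did,
$\alpha_jC(x)-\zeta_0\cdot x$ would have no tangential gradient there, and so
would be constant on this connected surface. After subtracting the constant it
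would be divisible by $Q-u$. Comparing cubic terms, $Q$ would divide $C$.

Also $W$ becomes large as $\zeta_0\to\infty$. By compactness, the maximum of
$|W|$ on $\{Q=u,\ |x-\PP x|\le1\}$ is $\gg1$, uniformly in $\zeta_0$ and
$u\in\mathcal{J}$. By Remez's inequality (use angular coordinates on the
sphere), the part of the cylinder where $|x|\lc1$ and $|W|\lc1/r$ has area
$\lc r^{-c}$, for some $c>0$ depending only on $d$.

The range $w|\Phi(Z'')-nu|>N^\varepsilon$ contributes $o(1)$ to
$\E\,\mathcal{W}$. Outside it, $S''$ is within distance $\lc1/(nw)=N^{-0.98}$ of
the cylinder. By the concentration bound, the probability that it is this close
to one of the parts just described is $\lc r^{-c}/(nw)$. Since
$\mathcal{W}\le nw$, the right side of (\ref{marked}) is $o(1)$.

By (\ref{finite}) and (\ref{smooth}), \emph{the correction is valid when $Q$
does not divide $C$.}

\subsection{When $Q$ divides $C$}

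Let $C(y)=(b\cdot y)Q(y)$. Then
\[
\frac{\Phi-nu}{1+b\cdot S/N}=\Phi_u-nu+o(1),\qquad
\Phi_u=Q(Z)+u\,b\cdot Z+D_u(S),
\]
where $D_u(y)=D(y)-u(b\cdot y)^2$. For bounded $x$, the events $\Phi\le nu+x$
and $\Phi_u\le nu+x$ thus agree, up to a change of $o(1)$ in $x$.

The polynomial $\Phi_u$ is of the type (\ref{Phi}), with $u\,b\cdot y$ in place
of $C$. Its correction (\ref{E}) at the point $u$ equals that of $\Phi$, because
\[
\tfrac12\langle C^2\rangle'=\tfrac12u^2\langle(b\cdot y)^2\rangle'
+u\langle(b\cdot y)^2\rangle .
\]
Both remainders are bounded. So we may compute $\kappa*R_n(u)$ from $\Phi_u$,
with an error of $o(1)$.

For $\Phi_u$ we have $|\BB-\PP|\lc N^{-2}$. Let $\alpha=\alpha_j$ be a fixed
resonance. By (\ref{where}), all critical points are within $w_1=2w$ of
$\alpha$. The argument for (\ref{unmarked}) then lets us multiply $m_j$ by
$\chi((\,\cdot-\alpha)/w_1)$. With the help of (\ref{conc}), we get
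\begin{equation}\label{res}
nI[m_j]=m(\alpha)\,\E\big[nw_1\,\hat\chi(w_1(\Phi_u-nu))\,
e(\alpha(\Phi_u-nu))\big]+o(1).
\end{equation}

Insert (\ref{gauss}), choosing each $\xi$ as close as possible to
$\alpha(2n\PP y_0+ub)$. Each term is then a multiple of an expectation of the
type (\ref{edge}), with
\begin{equation}\label{zeta}
\zeta=\alpha(2n\PP y_0+ub)-\xi .
\end{equation}
These $\zeta$ are bounded, since $\Lambda^*\subset\Gamma$. Decrease $c_0$ so
that at most one of them has $|\zeta|\le c_0$. The others stay away from
$\Gamma$, so their terms are negligible. Define
\[
\Psi_\alpha(\eta,u)=\E\big[e(\eta\cdot G+\alpha D_u(G))\mid Q(G)=u\big],
\qquad\eta\in\R^d .
\]
This function is continuous. It tends to $0$ as $\eta\to\infty$, uniformly on
$\mathcal{J}$, by the decay of Fourier transforms of densities on the cylinder.
Hence a small change of the level at which we condition has a small effect,
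uniformly in $\eta$. The factor $nw_1\hat\chi(\cdots)$ in (\ref{res}) is an
approximate identity at $Q=u$, because $nw_1/N\to0$. So (\ref{edge}) gives
$nI[m_j]=m(\alpha)c_n(\alpha,u)+o(1)$, where
\begin{equation}\label{c}
c_n(\alpha,u)=f(u)\,\mathfrak{g}(\alpha,\xi)\,
e\big(n\xi\cdot y_0-\alpha n^2Q(y_0)-\alpha nu\big)\,\Psi_\alpha(\sqrt n\,\zeta,u).
\end{equation}
Here $\xi$ is a point of $\Xi_\alpha$ minimizing the length of (\ref{zeta}).
(If that length exceeds $c_0$, both $nI[m_j]$ and $c_n$ are $o(1)$.) For $u\le0$
we put $c_n=0$.

From (\ref{finite}) we conclude that
\begin{equation}\label{series}
\kappa*R_n(u)=\sum_{\alpha\in\mathcal{R}}\frac{\hat\kappa(\alpha)}{-2\pi i\alpha}\,
c_n(\alpha,u)+o(1).
\end{equation}
The series is dominated by a multiple of $f(u)\sum_qq^{1-k/2}\log(2q)$, which
converges. In view of (\ref{bounded}), formula (\ref{series}) therefore holds
uniformly in all $u$.

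\subsection{When the new term vanishes}

If $\sup_u|c_n(\alpha,u)|\to0$ for every $\alpha\in\mathcal{R}$, then the
correction is valid, by (\ref{series}) and (\ref{smooth}). For the converse,
take $\hat\kappa$ equal to $1$ at a given resonance, bounded by $1$, and with
very small support. The other terms of (\ref{series}) then have a uniformly
small sum, so validity forces $\sup_u|c_n(\alpha,u)|\to0$.

When $\PP b=b$, this condition is equivalent to
\begin{equation}\label{dio}
\sqrt n\,\min_{u\in\mathcal{J}}\operatorname{dist}
\big(n\PP y_0+\tfrac12ub,\ \Lambda\big)\to\infty
\quad\text{for every compact }\mathcal{J}\subset(0,\infty).
\end{equation}

Suppose first that $|c_n(\alpha,u_n)|\gg1$ along a sequence. Then $u_n$ stays in
a compact subset of $(0,\infty)$, and $\zeta=O(1/N)$. So $q\xi\in\Gamma$ is
within $O(1/N)$ of the range of $\PP$. The projection of $\Gamma$ to the kernel
of $\PP$ is discrete, since $\Lambda^*$ spans the range. Hence $q\xi\in\Lambda^*$
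for large $n$. As $\Lambda$ has finite index in $h\Lambda^*$, there is a fixed
integer $i\ge1$ with $i\xi/(2\alpha)\in\Lambda$. The pairs $(in,iu_n)$ then
violate (\ref{dio}).

Suppose next that $n\PP y_0+\frac12u_nb=x_n+\eta_n/N$ along a sequence, with
$x_n\in\Lambda$, $u_n\in\mathcal{J}$ and $\eta_n$ bounded. Take $\alpha=1/(qh)$,
where $q$ is a large fixed prime. Completing the square, the classical
evaluation of Gauss sums gives
$|\mathfrak{g}(\alpha,2\alpha x_n)|=|\mathfrak{g}(\alpha,0)|=q^{-k/2}$. So, for
large $n$, the minimizing point is $\xi=2\alpha x_n$, and
$\sqrt n\,\zeta=2\alpha\eta_n$. Since $\alpha$ is small,
$\Psi_\alpha(2\alpha\eta_n,u_n)$ is close to $1$. Thus $c_n(\alpha,u_n)$ does
not tend to zero.

\section{Conclusion}

Collecting the results of the last two sections, we have proved the following.

\begin{theorem}
Let the sampled distribution have finite moments of all orders, let $T$ be given
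by (\ref{T}) with $k\ge5$, and let $\mathcal{E}$ be given by (\ref{E}).
\begin{enumerate}
\item[(a)] In all cases, $\sup_u|\Pr(T\le u)-F(u)|=O(\frac1n)$.
\item[(b)] Unless $T$ is exceptional in the sense of (\ref{exc}),
\begin{equation}\label{final}
\sup_u\Big|\Pr(T\le u)-F(u)-\frac{\mathcal{E}(u)}n\Big|=o\Big(\frac1n\Big).
\end{equation}
\item[(c)] If $T$ is exceptional, the local averages of the remainder (\ref{R})
are given, for every kernel and uniformly in $u$, by (\ref{series}) and
(\ref{c}). Then (\ref{final}) holds if and only if
$\sup_u|c_n(\alpha,u)|\to0$ for every resonance $\alpha$. When $\PP b=b$, which
is automatic if $C=0$ or $d=k$, it holds if and only if (\ref{dio}) does.
\end{enumerate}
\end{theorem}

\subsection{Examples}

The conditions in (\ref{exc}) do not depend on the choice of coordinates. In
each example we assume $k\ge5$, and that all cell probabilities are positive.

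\emph{Hotelling's statistic.} Let $x\in\R^k$ have zero mean, unit
variance-covariance matrix $\mathbb{I}$ and moments of all orders. Take
$Y=(x,\mathbb{W})$ with $\mathbb{W}=xx\tr-\mathbb{I}$. Then $Q=|x|^2$ and
$C=-x\tr\mathbb{W}x$. If $C/Q$ were linear, it would equal $1-|x|^2$ at each
support point with $x\ne0$. Evaluating it at the sum of two such points, with
$x=x_1+x_2$, would give
\[
(x_1\cdot x)^2+(x_2\cdot x)^2=(|x_1|^2+|x_2|^2)\,|x|^2 .
\]
This is false for linearly independent $x_1$ and $x_2$. So the $\frac1n$
expansion of $T^2$, proved in \cite{Fu} under a smoothness condition, holds for
\emph{every} such distribution.

\emph{Pearson's goodness-of-fit statistic.} Here $Q=\sum y_i^2/p_i$ on
$\sum y_i=0$, and $C=0$. Resonances exist exactly when the $1/p_i$ are
commensurable, that is, when all $p_i$ are rational. In that case (\ref{dio})
fails along the multiples of their common denominator. The correction computed
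in \cite{DV} is thus valid if and only if some $p_i$ is irrational.

\emph{Likelihood ratio and other power divergences.} For every index other than
Pearson's, $Q$ is as above and $C$ is a nonzero multiple of $\sum y_i^3/p_i^2$.
Evaluation at the differences of two unit vectors shows that the only possible
quotient of this sum by $Q$ is $\sum y_i/p_i$. That quotient fails at
$y=(1,1,-2,0,\dots,0)$. So the correction is valid for all cell probabilities.

\emph{Test of independence,} under multinomial sampling. Write the deviation of
the table of proportions from $p_iq_j$ as $a_iq_j+p_ib_j+z_{ij}$, where $a$ and
$b$ sum to zero and $z$ has zero margins. Then $Q=\sum z_{ij}^2/(p_iq_j)$. The
part of $C$ which is linear in $z$ equals $-2\sum z_{ij}a_ib_j/(p_iq_j)$ and is
not identically zero, so $Q$ does not divide $C$. The correction is valid for
all marginal probabilities.

\emph{An exceptional family.} Let $Y_1$ be uniform on $\{-1,1\}^k$, and let
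$T=n|\bar Y|^2(1+b\cdot\bar Y)$. By (\ref{dio}), the correction is valid if and
only if $b$ is \emph{not} a real multiple of an integer vector.

\subsection{Earlier work and final remarks}

For $H=Q$, part (a) is due to Bentkus and G\"otze \cite{BG} when $k\ge9$, and to
G\"otze and Zaitsev \cite{GZ} when $k\ge5$; they need only four moments. Yarnold
\cite{Y} traced the discontinuous term for Pearson's statistic to the counting
of lattice points in an ellipsoid. G\"otze \cite{G04} proved that, from
dimension five on, the error of this count is of smaller order for irrational
ellipsoids than for rational ones. Our second example is the statistical
counterpart of that theorem.

Much less was available for non-quadratic $H$. For power divergences other than
Pearson's, the rates of \cite{UZ} and their refinements, reviewed in \cite{PU},
fall short of $\frac1n$ by a power of $n$ for every number of cells. G\"otze
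\cite{G89} obtained expansions without Cram\'er's condition when a derivative of
the functional has a sufficiently smooth density under the Normal limit. Other
results, such as \cite{WHB}, retain a partial Cram\'er condition. Whether
$\frac1n$ corrections help at all with discrete data was questioned in
\cite{FJ}. Our use of thin slabs was suggested by Sardari's work \cite{S} on
integer points in small caps of a quadric.

The bound $k\ge5$ cannot be lowered to $4$. Let $Y_1$ be uniform on
$\{-1,1\}^4$, let $T=n|\bar Y|^2$, and take $n=2j$ with $j$ odd. By Jacobi's
four-square theorem, $n\Pr(T=2)\asymp\sum_{i\mid j}1/i$. This is unbounded, so
even (a) fails.

Lastly, the theorem concerns a fixed distribution. It gives no rate in
(\ref{final}), and the second example shows that (\ref{final}) cannot be uniform
over the non-exceptional cases.

\end{document}
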